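# A Cube-Root Law for Transferring Transition and Reward Probabilities under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Transfer Learning, Sample Complexity, POMDP.

**Abstract:** Suppose that all but $d$ of the transition and reward probabilities of a target task have been transferred from a source task. We study how many trials of length $H$ the remaining probabilities cost when the state is hidden, without any observability assumption. For fixed $d$, we prove that $\tilde\Theta(H^{d/3}/\varepsilon^2)$ trials are necessary and sufficient to compete with the best policy of bounded memory, regardless of the numbers of states, actions and observations. If several state-action pairs may share an unknown probability, the answer is $\tilde\Theta(H^{d/2}/\varepsilon^2)$, for bounded or unbounded memory. Moreover, a single untransferred pair at a known position can force $\exp(H^{1/8})$ trials. Thus, knowing which transitions are impossible can save an exponential factor.

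## 1 INTRODUCTION

Trials on a real machine are expensive, and a model of a similar task is often available. A basic question in transfer learning is how the number of trials depends on the part of the model that cannot be reused (Taylor and Stone, 2009).

For Markov decision processes (MDPs), Oguni *et al.* (Oguni et al., 2014) studied this question with the TR-MAX algorithm. Their bound is essentially proportional to the number of untransferred state-action pairs times the number of successors that are not known to be impossible. This product counts the unknown probabilities. Later studies treated source models whose errors have unknown positions (Jiang, 2018; Qu et al., 2024). In all these results the agent sees the state.

Much less is known for partially observable MDPs (POMDPs). Combination locks require exponentially many trials (Krishnamurthy et al., 2016; Jin et al., 2020), and the general upper bounds are also exponential in $H$ (Tang et al., 2023). However, a lock has unknown transitions at each of its $H$ steps, so it says little about a task that is almost entirely known. Polynomial bounds rely on revealing observations (Liu et al., 2022), on states disclosed in hindsight (Lee et al., 2023), or on a stability condition, which is assumed even for linearly parametrized models (Chen et al., 2023). Without such conditions, searching a grid of models with $d$ unknown probabilities takes about $(dH/\varepsilon)^d/\varepsilon^2$ trials. To our knowledge, the true rate has not been determined.

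In this paper, we show that the count in the TR-MAX bound becomes the *exponent* of the sample complexity. We propose the algorithm TR-COVER and prove matching lower bounds, with exponent $d/3$ for bounded-memory policies and $d/2$ for shared probabilities.

The difference between the exponents comes from the Markov property. When a pair has its own unknown probabilities, the task forgets its past whenever that pair is used, and so it cannot keep a count of the outcomes in its state. Our upper bound exploits this through an inequality for plane convex sets, adapted from the solution of the maximum overhang problem (Paterson et al., 2009). The exponent $1/3$ also occurs in the related coin problem for branching programs (Braverman et al., 2021). Our lower bound shows that the task can still store a count in the *time* at which it uses the pair, and that the agent gains little by tampering with this time.

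## 2 PRELIMINARIES

We consider trials with a time limit and with dynamics that do not depend on the timestep.

**Definition 1.** *A* task *$M$ has finite sets $S$, $A$ and $\mathcal O$ of states, actions and observations, an initial state, a time limit $H\ge2$, and a finite set $\mathcal Y\subset S\times\mathcal O\times[0,1]$ of* outcomes. *Action $a$ in state $s$ produces an outcome $(s',o,r)$ from a distribution $T(\cdot|s,a)$, called the* row *of $(s,a)$. The agent sees $o$ after each step, and sees the total reward, or* return, *after $H$ steps. Returns lie in $[0,1]$. The task is* sensorless *if $|\mathcal O|=1$.*

A reward can be made visible immediately by including it in $o$.

**Definition 2.** *Let $\Pi$ be the finite class of all deterministic history-dependent policies, and let $V^\pi_M$ be the expected return of $\pi$. The class $\Pi_W$ consists of the policies that keep a memory $\mu_t\in\{1,\dots,W\}$, start from a fixed $(a_1,\mu_1)$, and follow rules $(a_{t+1},\mu_{t+1})=f_t(a_t,\mu_t,o_t)$.*

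The class $\Pi_1$ contains all reactive policies and all action sequences. In a sensorless task every policy is an action sequence, so the memory bound is no restriction.

The next definition is the version for trials of the measure in (Kakade, 2003).

**Definition 3.** *An algorithm chooses a policy $\pi\in\Pi$ for each trial, possibly at random. Its* sample complexity *for a class $\Pi'\subseteq\Pi$ is the number of trials in which $V_M^\pi<\max_{\pi'\in\Pi'}V_M^{\pi'}-\varepsilon$.*

For fully observed discounted tasks, where timesteps are counted instead of trials, the following is known.

**Theorem 1** (Oguni et al., 2014)**.** *Suppose that the agent is given a set $P_\varepsilon$ of pairs on which the source probabilities are accurate to $\varepsilon(1-\gamma)/V_{\max}$, and at least $|Z_{\min}|$ impossible successors of every pair. Let $k=|S||A|-|P_\varepsilon|$. With probability at least $1-\delta$, the sample complexity of TR-MAX is*
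$$O\left(k\left(|S|-|Z_{\min}|+\ln\frac k\delta\right)\frac{V_{\max}^3}{\varepsilon^3(1-\gamma)^3}\ln\frac1\delta\ln\frac1{\varepsilon(1-\gamma)}\right).$$

We use the same two kinds of knowledge. We also allow pairs to share their unknown probabilities, as the cells of a maze may share one probability of slipping.

**Definition 4.** Knowledge *$K$ specifies everything in Definition 1 except $T$, together with the following.*

- *A set $P$ of* transferred *pairs, and their rows.*
- *For each $(s,a)\notin P$, a* zero set *$Z_{s,a}\subset\mathcal Y$ of impossible outcomes, and an ordered list of the remaining outcomes.*
- *A partition of the untransferred pairs into $k$ groups. The pairs in group $l$ have lists of length $b_l+1\ge2$ and use the same unknown probability vector on their lists.*

*Every choice of the $k$ vectors must give a task, and these tasks are called* consistent *with $K$. The* shape *of $K$ is $(b_1,\dots,b_k)$ and its* dimension *is $d=b_1+\dots+b_k$. We call $K$* unshared *if every group is a single pair.*

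Unshared knowledge is the setting of TR-MAX, and in this case
$$d=\sum_{(s,a)\notin P}\bigl(|\mathcal Y|-|Z_{s,a}|-1\bigr).$$
In the sequel, $C$, $c_0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are positive and absolute. The notation $\tilde\Theta$ treats $d$, $W$ and $\delta$ as fixed and hides powers of $\ln(H/\varepsilon)$.

## 3 TR-COVER

In this section, we present TR-COVER. It divides the possible tasks into regions on which all policy values are close to polynomials of low degree. It finds one candidate policy for each region, and then compares the candidates. We set
$$D=d+\left\lceil\log_2\frac{32}\varepsilon\right\rceil,\qquad J=\binom{D+d}{d},\qquad \kappa=\frac{\varepsilon}{32J}.$$
For $\varepsilon\le1/4$ we have $J\le(C\ln\frac1\varepsilon)^d$. Since $J\le2^{D+d}$, we also have $4^{-D}\le\kappa$.

As in Theorem 1, the transferred probabilities need not be exact.

**Definition 5.** *A task* fits *$K$ if there is a task consistent with $K$ such that corresponding rows are within total variation distance $\kappa/H$.*

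**Definition 6.** *A* chart *for $\Pi'$ is a family of tasks $M(u)$, $u\in[-1,1]^d$, with the following property. For every $\pi\in\Pi'$, the function $u\mapsto V^\pi_{M(u)}$ extends holomorphically to a neighborhood of the polydisc $\{u\in\mathbb C^d:\max_i|u_i|\le4\}$, and has modulus at most $3$ on this polydisc. The chart* covers *$M$ if some $u\in[-1,1]^d$ satisfies $|V_M^\pi-V^\pi_{M(u)}|\le2\kappa$ for all $\pi\in\Pi'$.*

---

**Algorithm 1:** TR-COVER.

**Input:** $\varepsilon$, $\delta$, $\Pi'$ and a list of charts

1. **for** each chart **do** lines 2–5.
2. For each $\pi\in\Pi'$, let $g_\pi$ be the Taylor polynomial of $V^\pi_{M(u)}$ at $u=0$ of total degree $D$.
3. Choose at most $J$ policies $\pi_l\in\Pi'$ such that every $g_\pi$ equals $\sum_l\beta_{\pi,l}\,g_{\pi_l}$ with $|\beta_{\pi,l}|\le1$.
4. Execute each $\pi_l$ for $\lceil\ln(4J/\delta)/(2\kappa^2)\rceil$ trials, and let $\hat V_l$ be its average return.
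5. Take a maximizer of $\hat V(\pi)=\sum_l\beta_{\pi,l}\hat V_l$ as the candidate of this chart.
6. Apply median elimination to the candidates, with parameters $\varepsilon/2$ and $\delta/2$.
7. Execute the selected policy in all later trials.

---

The policies in line 3 form a barycentric spanner (Awerbuch and Kleinberg, 2008). To obtain one, choose among the $g_\pi$ a basis of their span with the largest absolute determinant. The span has dimension at most $J$, and Cramer's rule bounds the coefficients by $1$.

**Theorem 2.** *Let $0<\varepsilon,\delta\le1/4$ and $X=J^3\varepsilon^{-2}\ln(J/\delta)$, and let $K$ have dimension $d$. There are lists of charts for which the following bounds hold with probability at least $1-\delta$ on every task that fits $K$.*

*(a) If $K$ is unshared, the sample complexity of TR-COVER for $\Pi_W$ is*
$$O\left(\left(5\,(dWH)^{1/3}\ln\frac{dH}{\kappa}\right)^{d}X\right).$$

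*(b) For any $K$, its sample complexity for $\Pi$ is $O\bigl((6\sqrt{dH})^dX\bigr)$.*

The proof uses one existing theorem and two lemmas.

**Theorem 3** (Even-Dar et al., 2006)**.** *Given $n$ distributions on $[0,1]$, median elimination draws $O(n\varepsilon^{-2}\ln\frac1\delta)$ samples. With probability at least $1-\delta$, it selects a distribution whose mean is within $\varepsilon$ of the largest mean.*

**Lemma 1.** *If one of $n$ input charts covers the target $M$, then the sample complexity of TR-COVER is $O(nX)$ with probability at least $1-\delta$.*

*Proof.* Lines 1–6 use $O(nX)$ trials. Fix a chart that covers $M$, with the point $u$ of Definition 6. Apply Cauchy's estimate to $z\mapsto V^\pi_{M(zu)}$ on $|z|\le4$. It gives
$$|V^\pi_{M(u)}-g_\pi(u)|\le3\sum_{j>D}4^{-j}=4^{-D}\le\kappa .$$
Hence $|V^\pi_M-g_\pi(u)|\le3\kappa$ for all $\pi\in\Pi'$.

By Hoeffding's inequality, with probability at least $1-\delta/2$, all averages for this chart satisfy $|\hat V_l-g_{\pi_l}(u)|\le4\kappa$. Then
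$$|\hat V(\pi)-V_M^\pi|\le4J\kappa+3\kappa<\varepsilon/4$$
for all $\pi\in\Pi'$. The candidate of this chart is therefore $\varepsilon/2$-optimal in $\Pi'$, and Theorem 3 completes the proof. □

The next lemma is the source of the cube root. It bounds how quickly a convex set can grow under combinations with slightly complex weights. The argument follows (Paterson et al., 2009), with area and perimeter in place of their spread and second moment.

**Lemma 2.** *Let $0<\eta\le1$ and $E_0=[0,1]\subset\mathbb C$. For $j=1,\dots,n$, let $E_j$ be the convex hull of $E_{j-1}$ and a point*
$$v_j=x_jp_j+(1-x_j)q_j,$$
*where $p_j,q_j\in E_{j-1}$, $x_j=1/(1+e^{-\vartheta_j})$ and $|\operatorname{Im}\vartheta_j|\le\eta$. If $n\eta^3\le1$, then $|v|\le7/6$ for all $v\in E_n$.*

*Proof.* Let $h_j(\phi)=\max_{v\in E_j}\operatorname{Re}(e^{-\mathrm i\phi}v)$. This function is continuous and piecewise smooth on the circle. Define
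$$\ell_j=\int_0^{2\pi}h_j,\qquad I(h)=\int_0^{2\pi}\bigl(h^2-h'^2\bigr).$$
Since $h_0=\max(0,\cos\phi)$, we have $\ell_0=2$ and $I(h_0)=0$. Parseval's identity gives $I(h_n)\le\ell_n^2/(2\pi)$.

Fix $j$ and put $f=h_j-h_{j-1}\ge0$. If $f(\phi)>0$, then both $v_j-p_j$ and $v_j-q_j$ have a positive component in direction $\phi$. These vectors satisfy
$$v_j-q_j=-e^{\vartheta_j}(v_j-p_j).$$
Therefore $f$ vanishes outside an arc of length at most $\eta$.

On each interval of $\{f>0\}$ we have $h_j(\phi)=\operatorname{Re}(e^{-\mathrm i\phi}v_j)$, so $h_j''+h_j=0$ there. Since $f$ vanishes at the endpoints, integration by parts gives $\int(h_jf-h_j'f')=0$. It follows that $I(h_{j-1})=I(h_j-f)=I(h_j)+I(f)$. Wirtinger's inequality on the arc and the Cauchy–Schwarz inequality now give
$$I(h_j)-I(h_{j-1})=\int\bigl(f'^2-f^2\bigr)\ge\left(\frac{\pi^2}{\eta^2}-1\right)\int f^2\ge\frac8{\eta^3}(\ell_j-\ell_{j-1})^2 .$$
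Summing over $j$, we obtain
$$(\ell_n-2)^2\le n\sum_j(\ell_j-\ell_{j-1})^2\le\frac{n\eta^3}{16\pi}\,\ell_n^2\le\frac{\ell_n^2}{49}.$$
Thus $\ell_n\le7/3$. For $v\in E_n$ we have $h_n(\phi)\ge\max(0,\operatorname{Re}(e^{-\mathrm i\phi}v))$, and so $2|v|\le\ell_n$. □

It remains to construct the charts.

*Proof.* (Theorem 2) For a group with list $y_0,\dots,y_b$, introduce $x_1,\dots,x_b\in[0,1]$. Give $y_j$ the probability $x_j\prod_{i<j}(1-x_i)$ for $j\ge1$, and give $y_0$ the probability $\prod_i(1-x_i)$. This parametrizes the consistent tasks as $M_x$, $x\in[0,1]^d$, and each $V^\pi_{M_x}$ is a polynomial in $x$.

By coupling, changing every row by at most $\kappa/H$ in total variation changes every value by at most $\kappa$. Hence all values of the target are within $\kappa$ of those of some $M_x$.

(a) Put $\eta=(dWH)^{-1/3}$ and $x_i=1/(1+e^{-\vartheta_i})$. We claim that
$$|V^\pi_{M_x}|\le7/6\quad\text{if }\pi\in\Pi_W\text{ and all }|\operatorname{Im}\vartheta_i|\le\eta.\tag{1}$$

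For a node $\nu=(t,s,a,\mu)$, let $Q(\nu)$ be the polynomial in $x$ that gives the expected reward of $\pi$ from step $t$ onward. Let $U(\nu)$ be the largest total reward from that node along outcomes allowed by $K$. Set $\bar Q(\nu)=Q(\nu)/U(\nu)$. If $U(\nu)=0$, as it is for $t=H+1$, then $Q(\nu)=0$ and we set $\bar Q(\nu)=0$.

Suppose that $U(\nu)>0$ and that an allowed outcome $y$ has reward $r$ and leads to node $\nu_y$. Since $r+U(\nu_y)\le U(\nu)$, the number
$$q_y=\frac{r+U(\nu_y)\bar Q(\nu_y)}{U(\nu)}$$
is a convex combination of $0$, $1$ and $\bar Q(\nu_y)$. If $(s,a)\in P$, then $\bar Q(\nu)$ is a convex combination of the $q_y$. Otherwise,
$$\bar Q(\nu)=x_1q_{y_1}+(1-x_1)\bigl(x_2q_{y_2}+(1-x_2)(\cdots)\bigr),$$
with innermost term $q_{y_0}$. This takes $b$ operations of the kind in Lemma 2.

We evaluate the nodes in decreasing order of $t$. Ordinary convex combinations stay in the current set $E_j$. Because $K$ is unshared, each $(t,\mu)$ needs at most $d$ operations, and the total is at most $dWH=\eta^{-3}$. Lemma 2 gives $|\bar Q|\le7/6$. At the initial node $U\le1$, which proves (1).

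By (1), $\vartheta=\vartheta^0+\eta u/4$ is a chart for every real $\vartheta^0$. Let $\ell=\ln(dH/\kappa)$. Restricting $\vartheta$ to $[-\ell,\ell]^d$ moves each $x_i$ by at most $\kappa/(dH)$, and hence each row by at most $\kappa/H$. This cube is contained in the union of $\lceil4\ell/\eta\rceil^d\le(5\ell/\eta)^d$ charts. One of them covers the target, and Lemma 1 applies.

(b) Put $x_i=\sin^2\vartheta_i$. For complex $\vartheta_i$,
$$1\le|x_i|+|1-x_i|=\cosh(2\operatorname{Im}\vartheta_i)\le\exp\bigl(2(\operatorname{Im}\vartheta_i)^2\bigr).$$
The moduli of the entries of any row sum to at most $\prod_{i=1}^d(|x_i|+|1-x_i|)$. Summing over paths gives, for every $\pi\in\Pi$,
$$|V^\pi_{M_x}|\le\exp\bigl(2dH\max_i(\operatorname{Im}\vartheta_i)^2\bigr).$$
Thus $\vartheta=\vartheta^0+u/\sqrt{32dH}$ is a chart for every real $\vartheta^0$. At most $(6\sqrt{dH})^d$ such charts suffice for $[0,\pi/2]^d$, and Lemma 1 applies again. □

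## 4 LOWER BOUNDS

We show that both exponents are optimal, however the $d$ probabilities are divided among the groups. The hard tasks are sensorless, so the bounds apply to $\Pi$ and to every $\Pi_W$. We say that a family of tasks *requires $N$ trials* if no algorithm has sample complexity less than $N$ with probability at least $3/4$ on each of them.

**Theorem 4.** *Let $0<\varepsilon\le1/16$, and fix any shape of dimension $d$.*

*(a) If $H\ge Cd^7\ln^4H$, there is unshared knowledge of this shape, with $|S|,|A|\le H$, whose consistent tasks require*
$$\left(\frac{c_0H}{d^7\ln^4H}\right)^{d/3}\frac1{\varepsilon^2}\quad\text{trials.}$$

*(b) If $H\ge Cd^3$, there is knowledge of this shape whose consistent tasks require $(c_0H/d^3)^{d/2}\varepsilon^{-2}$ trials.*

The two constructions have a common form. Split $\{1,\dots,d\}$ into blocks $I_1,\dots,I_k$ of sizes $b_1,\dots,b_k$. For an integer $m$, let
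$$\Gamma=\left\{\frac1{10dm},\frac2{10dm},\dots,\frac m{10dm}\right\},\qquad\Theta=\Gamma^d .$$
In task $\theta=(p_1,\dots,p_d)\in\Theta$, group $l$ produces a *label* in $\{0\}\cup I_l$. Label $j\in I_l$ has probability $p_j$, and label $0$ has the remaining probability.

Each state has a known sign $\sigma\in\{-1,0,1\}$. The first use of the action STOP pays $1$ with probability $\frac12+4\varepsilon\sigma$ and leads to an absorbing state. There is no other reward. For an action sequence $\pi$, let $F_\pi(\theta)$ be the expected sign at its first STOP, or $0$ if it has no STOP.

The next lemma is a standard change of measure, as in (Auer et al., 2002).

**Lemma 3.** *Let $\Theta$ be any finite family of sensorless tasks with these rewards. Suppose that*
$$\max_\pi F_\pi(\theta)\ge\tfrac12\ \text{ for all }\theta,\qquad\sum_{\theta\in\Theta}F_\pi(\theta)^2\le B\ \text{ for all }\pi.\tag{2}$$
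*If $|\Theta|\ge128B$, then $\Theta$ requires $|\Theta|/(300B\varepsilon^2)$ trials.*

*Proof.* An $\varepsilon$-optimal sequence for $\theta$ has $F_\pi(\theta)\ge1/4$. Each sequence is therefore $\varepsilon$-optimal for at most $16B$ tasks.

Suppose that an algorithm has sample complexity at most an integer $N$ with probability at least $3/4$ on each task. Let $\mathcal E_\theta$ be the event that more than half of the first $n=2N+1$ trials are $\varepsilon$-optimal for $\theta$. Then $\Pr_\theta[\mathcal E_\theta]\ge3/4$, and at most $32B$ of these events occur together.

Let $\Pr_0$ be the law of these trials when STOP always pays with probability $1/2$. For $|x|\le1/4$, the divergence of Bernoulli laws satisfies $\mathrm{KL}(\frac12\,\|\,\frac12+x)\le4x^2$. The chain rule and (2) give $\sum_\theta\mathrm{KL}(\Pr_0\|\Pr_\theta)\le64\varepsilon^2nB$. Averaging Pinsker's inequality over $\theta$, we obtain
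$$\frac34\le\frac{32B}{|\Theta|}+\sqrt{\frac{32\varepsilon^2nB}{|\Theta|}} .$$
Thus $n\ge|\Theta|/(128B\varepsilon^2)\ge256$, which implies the claim. □

With sharing, the hidden state can count labels directly.

*Proof.* (Theorem 4(b)) Let $m=\lfloor\sqrt{H/(162d^3)}\rfloor$ and $n=160d^2m^2$. The actions are STOP and the elements of $\Gamma$. The task has $d$ stages.

The first action of stage $j$ is stored as a guess $g\in\Gamma$. The next $n$ actions, unless one is STOP, draw labels from the group that contains $j$. The state records $j$, $g$, the number of draws, the number of labels equal to $j$, and the last label. The stage is passed if the frequency of $j$ differs from $g$ by less than $1/(20dm)$, and a failure is permanent. The sign is $1$ after all stages are passed, and $0$ otherwise. The stages and STOP take $d(n+1)+1\le H$ steps.

By Chebyshev's inequality, the correct guess passes with probability at least $1-1/(4d)$. A guess that is $h\ge1$ grid points from $p_j$ passes with probability at most $1/(4dh^2)$. For a fixed guess, the passing probabilities therefore sum to at most $2$ over $p_j\in\Gamma$.

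For each $\pi$, the function $F_\pi$ is either zero or the product of the $d$ passing probabilities. Hence (2) holds with $B=2^d$, and Lemma 3 gives the bound. □

This construction fails without sharing, because passing through a single pair erases the stage and the count. We will encode the count in a random delay and let the agent supply the stage. The difficulty is that the agent could name a later stage and skip most of the task. To prevent this, each stage has its own modulus, so that a false claim destroys the signal. This is similar in spirit to timing channels (Anantharam and Verdú, 1996) and non-malleable codes (Dziembowski et al., 2010).

For $1\le j\le d$, set
$$w_j=8m(d+j),\quad\lambda=\frac1{d^2m^2},\quad L=\lceil(d+3)\log_2H\rceil,\quad\Lambda=128md^2L,\quad n=3d^3m^2,$$
where $m$ is now the largest integer such that
$$d\bigl(1+n(2\Lambda+2)\bigr)+1\le H.\tag{3}$$
Then $m=\Theta\bigl((H/(d^7\ln H))^{1/3}\bigr)$. For large enough $C$, the hypothesis of Theorem 4(a) gives $m\ge128\cdot900\ln H$.

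Let $\varphi_j$ be the law of a sum of $L$ independent uniform variables on $\{0,\dots,8dw_j-1\}$. It is supported in $[0,\Lambda]$ and is uniform modulo $w_j$. Let $\varphi_{j,c}$ be $\varphi_j$ conditioned on the residue $c$ modulo $w_j$. On the integers, define
$$\chi(v)=\Pr_{u\sim\varphi_1}[\,0\le v-u\le2\Lambda\,].$$
This function is $1$ on $[\Lambda,2\Lambda]$ and $0$ outside $[0,3\Lambda]$. We write $\mathbf e(\xi)=\exp(2\pi\mathrm i\xi)$.

**Lemma 4.** *Let $\beta_j(\tau)=\sum_u\varphi_j(u)\chi(\tau-u)$. For all stages $i,j$, residues $c$ modulo $w_i$, and integers $\tau$,*
$$\left|\sum_u\varphi_{i,c}(u)\,\chi(\tau-u)\,\mathbf e(u/w_j)-\mathbf 1[i=j]\,\beta_j(\tau)\,\mathbf e(c/w_j)\right|\le H^{-d-1}.$$

*Proof.* Substitute
$$\varphi_{i,c}(u)=\varphi_i(u)\sum_{h=0}^{w_i-1}\mathbf e\bigl(h(c-u)/w_i\bigr).$$
If $i=j$, the term $h=1$ is exactly the subtracted term. Every other term has the modulus of
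$$\sum_u\varphi_i(u)\chi(\tau-u)\mathbf e(\xi u),\qquad\xi=\frac1{w_j}-\frac h{w_i}=\frac{(d+i)-h(d+j)}{8m(d+i)(d+j)}.\tag{4}$$

Since $0<d+i<2(d+j)$, the numerator vanishes for an integer $h$ only if $i=j$ and $h=1$. Adding an integer to $\xi$ changes $h$ by a multiple of $w_i$. Hence the distance $\|\xi\|$ from $\xi$ to the integers is at least $g=1/(32md^2)$.

Write $\hat f(\nu)=\sum_uf(u)\mathbf e(\nu u)$. If $\|\nu\|\ge g/2$, summing a geometric series gives, for every stage $i$,
$$|\hat\varphi_i(\nu)|\le\bigl(16dw_i\|\nu\|\bigr)^{-L}\le2^{-L}.$$
Also $|\hat\varphi_i|\le1$ and $|\hat\chi|\le(2\Lambda+1)|\hat\varphi_1|$ everywhere. By Fourier inversion, the sum in (4) equals
$$\int_0^1\hat\chi(\nu)\,\hat\varphi_i(\xi+\nu)\,\mathbf e(-\nu\tau)\,d\nu .$$
For each $\nu$, one of $\|\nu\|$ and $\|\xi+\nu\|$ is at least $g/2$. The integral therefore has modulus at most $(2\Lambda+1)2^{-L}$. There are at most $w_i$ such terms, and $w_i(2\Lambda+1)2^{-L}\le H^2\cdot H^{-d-3}$. □

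*Proof.* (Theorem 4(a)) We define the tasks, compute $F_\pi$ for every action sequence, and then verify (2).

**The tasks.** Besides the absorbing state, the states are

- $\mathit{rest}(i,\sigma)$, for $0\le i\le d$ and $\sigma=\pm1$;
- $\mathit{before}(l,u)$, for $1\le l\le k$ and $0\le u\le\Lambda$;
- $\mathit{after}(y,v)$, for $0\le y\le d$ and $0\le v\le3\Lambda$;
- $\mathit{dead}$.

The initial state is $\mathit{rest}(0,1)$. The state $\mathit{rest}(d,\sigma)$ has sign $\sigma$, and all other states have sign $0$. To *launch* $(i,c)$ means to move to $\mathit{before}(l,u)$, where $i\in I_l$ and $u\sim\varphi_{i,c}$.

The actions other than STOP are as follows. Every unlisted transition from a non-absorbing state leads to $\mathit{dead}$.

- **WAIT** leaves rest states unchanged. It decreases $u$ by $1$ in $\mathit{before}(l,u)$ if $u>0$, and increases $v$ by $1$ in $\mathit{after}(y,v)$ if $v<3\Lambda$. In $\mathit{before}(l,0)$ it draws a label $y$ from group $l$ and moves to $\mathit{after}(y,0)$.
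- **READ**$(j,z)$, for $1\le j\le d$ and a residue $z$ modulo $w_j$, leaves rest states unchanged. In $\mathit{after}(y,v)$ it moves to $\mathit{dead}$ with probability $1-\chi(v)$. Otherwise it sets $c'=z-v \bmod w_j$, and then does one of two things.
  - With probability $1-\lambda$, it launches $(j,\,c'+\mathbf 1[y=j])$.
  - With probability $\lambda$, it ends the stage. If $y=j$ it moves to $\mathit{dead}$. If $y\ne j$ it moves to $\mathit{rest}(j,\sigma)$, where $\sigma$ is random with mean $\cos(2\pi c'/w_j)$.
- **NEXT**, in $\mathit{rest}(i,\sigma)$ with $i<d$, launches $(i+1,0)$ if $\sigma=1$, and launches $(i+1,w_{i+1}/2)$ if $\sigma=-1$.

Only the $k$ pairs $(\mathit{before}(l,0),\text{WAIT})$ depend on $\theta$. Thus the knowledge is unshared and has the required shape. By (3), $|S|,|A|\le H$.

**The value of a sequence.** Fix a sequence that contains STOP, and consider the part before the first STOP. Call READ and NEXT *commands*. At the start and immediately after each command, the task is dead, at rest, or newly launched. At these times, define
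$$\psi_i=\sum_c\Pr[(i,c)\text{ has just been launched}]\,\mathbf e(c/w_i),$$
$$\rho_i=\Pr[\mathit{rest}(i,1)]-\Pr[\mathit{rest}(i,-1)].$$
Initially $\rho_0=1$ and all other entries are zero. The last value of $\rho_d$ is $F_\pi(\theta)$. The command NEXT replaces each $\psi_i$ by $\rho_{i-1}$ and sets every $\rho_i$ to zero.

Now suppose that the next command is READ$(j,z)$ and that it comes after $\tau+1\ge0$ WAIT actions. A launch with delay $u$ is then in a state $\mathit{after}(y,\tau-u)$ exactly when $0\le\tau-u\le3\Lambda$. So, for every $u$, it reaches the computation of $c'=z-\tau+u$ with probability $\chi(\tau-u)$. Given the launch, the label $y$ is independent of $u$. Put
$$\alpha=\beta_j(\tau)\,\mathbf e\bigl((z-\tau)/w_j\bigr),\qquad\zeta_j(p)=1-p+p\,\mathbf e(1/w_j).$$
Note that $|\alpha|\le1$ and that $\alpha$ does not depend on $\theta$. By Lemma 4, the command performs the simultaneous update
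$$\psi_j\leftarrow(1-\lambda)\,\zeta_j(p_j)\,\alpha\psi_j,\qquad\rho_j\leftarrow\rho_j+\lambda(1-p_j)\operatorname{Re}(\alpha\psi_j),\qquad\psi_i\leftarrow0\ \ (i\ne j),\tag{5}$$
up to an error of at most $H^{-d-1}$ in the norm $\sum_i|\psi_i|+\sum_i|\rho_i|$.

Both (5) and the update for NEXT are real-linear and do not increase this norm. There are at most $H$ commands, so dropping all errors changes $F_\pi(\theta)$ by at most $H^{-d}$.

Without the errors, only the entries with index $j$ can be nonzero between the $j$-th NEXT and the following one. The final $\rho_d$ is therefore zero unless NEXT occurs exactly $d$ times. In that case, iterating (5) gives
$$\Bigl|F_\pi(\theta)-\prod_{j=1}^dG_j(p_j)\Bigr|\le H^{-d},\qquad G_j(p)=(1-p)\operatorname{Re}\sum_{t\ge0}\lambda(1-\lambda)^ta_{j,t}\,\zeta_j(p)^t.\tag{6}$$
Here $a_{j,t}$ is the product of the factors $\alpha$ of the first $t+1$ READ commands between the $j$-th NEXT and the following NEXT or STOP. It is zero if there are fewer such commands, or if one of them names another stage. Thus $|a_{j,t}|\le1$, and $a_{j,t}$ does not depend on $\theta$. For all remaining sequences, (6) holds with $a_{j,t}=0$.

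**Every task has a good sequence.** Given $\theta$, perform the following for $j=1,\dots,d$, and then STOP. Play NEXT, and then play $n$ rounds, each consisting of $2\Lambda+1$ WAIT actions and one READ$(j,z)$. By (3), this fits in a trial.

Here $\tau=2\Lambda$ and $\beta_j(\tau)=1$, so $z$ can make $\alpha$ any $w_j$-th root of unity. Choose the values of $z$ so that $a_{j,t}=\mathbf e(-\lfloor tp_j\rfloor/w_j)$ for $t<n$. If $B_t$ is binomial with parameters $t$ and $p_j$, then
$$\operatorname{Re}\bigl(a_{j,t}\zeta_j(p_j)^t\bigr)=\mathrm E\cos\frac{2\pi(B_t-\lfloor tp_j\rfloor)}{w_j}\ge1-\frac{20(tp_j+1)}{w_j^2}.$$
Our parameters satisfy
$$p_j\le\frac1{10d},\qquad(1-\lambda)^n\le e^{-3d}\le\frac1{20d},\qquad\frac{20(p_j/\lambda+1)}{w_j^2}\le\frac1{16d}.$$
Hence $G_j(p_j)\ge1-1/(4d)$, and (6) gives $F_\pi(\theta)\ge\frac34-H^{-d}\ge\frac12$.

**No sequence is informative about many tasks.** Equip complex sequences with the inner product with weights $\lambda(1-\lambda)^t$. The sequence $(a_{j,t})_t$ has norm at most $1$. So $\sum_{p\in\Gamma}G_j(p)^2$ is at most the largest eigenvalue of the Gram matrix of the sequences $(\zeta_j(p)^t)_t$, $p\in\Gamma$.

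The diagonal entries of this matrix are at most $1$. A direct calculation gives
$$\operatorname{Im}\bigl(\zeta_j(p)\overline{\zeta_j(p')}\bigr)=(p-p')\sin(2\pi/w_j).$$
If $p$ and $p'$ are $h\ge1$ grid points apart, their entry thus has modulus
$$\frac\lambda{\bigl|1-(1-\lambda)\zeta_j(p)\overline{\zeta_j(p')}\bigr|}\le\frac{2\lambda}{|p-p'|\sin(2\pi/w_j)}\le\frac{\lambda w_j}{2|p-p'|}\le\frac{80}h .$$
The largest eigenvalue is at most the largest absolute row sum, which is at most $1+160(1+\ln m)\le300\ln m$. By (6),
$$\sum_\theta F_\pi(\theta)^2\le2(300\ln m)^d+2m^dH^{-2d}\le(900\ln H)^d .$$

We have verified (2) with $|\Theta|/B=\bigl(m/(900\ln H)\bigr)^d\ge128$. Lemma 3 and the value of $m$ give the theorem. □

**Corollary 1.** *For all large $H$, there is knowledge with $|S|,|A|\le H$ and exactly one untransferred pair whose consistent tasks require $\exp(H^{1/8})$ trials at $\varepsilon=1/16$.*

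*Proof.* Apply Theorem 4(a) with $k=1$ and $d=\lceil H^{1/8}\rceil$. Then $H/(d^7\ln^4H)$ tends to infinity. □

In contrast, if the zero set of a single untransferred pair leaves a bounded number of outcomes, Theorem 2(b) gives a bound polynomial in $H$. The zero sets, which save at most a factor $|S|$ in Theorem 1, can therefore save an exponential factor when the state is hidden.

Oguni *et al.* left open how to proceed when the useful pairs are not given to the agent. In our setting, the same proofs determine the cost of this.

**Corollary 2.** *Suppose that the agent has a complete source model and $q\ge d$ suspect pairs, each with two listed outcomes. The target differs from the source on at most $d$ of these pairs, and the agent does not know which. For fixed $d$ and $W$, $\varepsilon\le1/16$ and large $H$, the optimal worst-case sample complexity for $\Pi_W$ is $\tilde\Theta(q^dH^{d/3}/\varepsilon^2)$.*

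*Proof.* For the upper bound, give TR-COVER the charts of Theorem 2(a) for all $\binom qd$ choices of $d$ pairs, and apply Lemma 1.

For the lower bound, take the construction of Theorem 4(a) with shape $(1,\dots,1)$. Give each stage $\lfloor q/d\rfloor$ separate copies of its before and after states, and add unreachable suspect pairs to make the total $q$. NEXT now names the copy to be entered. READ$(j,z)$ relaunches within the current copy, and sends the after states of other stages to $\mathit{dead}$.

In the source, every copy in stage $j$ produces label $j$ with probability $1$, and so never leads to a rest state. A target alters one copy in each stage to a probability in $\Gamma$. There are $(\lfloor q/d\rfloor m)^d$ targets.

For a fixed sequence, $F_\pi$ vanishes unless the sequence names exactly the altered copies. On those $m^d$ targets, (5) and (6) hold as before. The good sequence for a target also works as before if it names the altered copies. Hence (2) holds with the same $B$, and Lemma 3 applies. □

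Table 1 summarizes the results.

Table 1: Optimal worst-case sample complexity with $d$ unknown probabilities.

| Knowledge | Policy class | Sample complexity |
|---|---|---|
| Unshared | $\Pi_W$, or $\Pi$ in sensorless tasks | $\tilde\Theta(H^{d/3}/\varepsilon^2)$ |
| Sharing allowed | $\Pi_W$ or $\Pi$ | $\tilde\Theta(H^{d/2}/\varepsilon^2)$ |
| Unshared | $\Pi$ | between the two rates above |
| $d$ wrong pairs among $q$ | $\Pi_W$ | $\tilde\Theta(q^dH^{d/3}/\varepsilon^2)$ |

## 5 CONCLUDING REMARKS

We analyzed the transfer of transition and reward probabilities to tasks with hidden states. In the worst case, and up to logarithms, each probability that is not transferred multiplies the sample complexity for bounded-memory policies by $H^{1/3}$. If the probability is shared among pairs, the factor is $H^{1/2}$, for any amount of memory. The upper bounds need no assumption on the observations, and they tolerate small errors in the transferred rows.

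Two questions remain. First, for unshared knowledge with both sensors and unbounded memory, we have shown only that the exponent lies between $d/3$ and $d/2$. Second, our bounds count trials and not computation. Planning in a POMDP is intractable even with a known model (Papadimitriou and Tsitsiklis, 1987), and it would be useful to identify source tasks for which TR-COVER can be run efficiently.

## REFERENCES

Anantharam, V. and Verdú, S. (1996). Bits through queues. *IEEE Transactions on Information Theory*, 42(1):4–18.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114.

Braverman, M., Garg, S., and Zamir, O. (2021). Tight space complexity of the coin problem. In *Proc. of FOCS*. ECCC TR21-083.

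Chen, F., Bai, Y., and Mei, S. (2023). Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. In *Proc. of ICLR*. arXiv:2209.14990.

Dziembowski, S., Pietrzak, K., and Wichs, D. (2010). Non-malleable codes. In *Proc. of ICS*.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

Jiang, N. (2018). PAC reinforcement learning with an imperfect model. In *Proc. of AAAI*.

Jin, C., Kakade, S. M., Krishnamurthy, A., and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. In *Proc. of NeurIPS*. arXiv:2006.12484.

Kakade, S. M. (2003). *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London.

Krishnamurthy, A., Agarwal, A., and Langford, J. (2016). PAC reinforcement learning with rich observations. In *Proc. of NIPS*.

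Lee, J. N., Agarwal, A., Dann, C., and Zhang, T. (2023). Learning in POMDPs is sample-efficient with hindsight observability. In *Proc. of ICML*. arXiv:2301.13857.

Liu, Q., Chung, A., Szepesvári, C., and Jin, C. (2022). When is partially observable reinforcement learning not scary? In *Proc. of COLT*. arXiv:2204.08967.

Oguni, K., Narisawa, K., and Shinohara, A. (2014). Reducing sample complexity in reinforcement learning by transferring transition and reward probabilities. In *Proc. of ICAART*, pages 632–638.

Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450.

Paterson, M., Peres, Y., Thorup, M., Winkler, P., and Zwick, U. (2009). Maximum overhang. *American Mathematical Monthly*, 116(9):763–787.

Qu, C., Shi, L., Panaganti, K., You, P., and Wierman, A. (2024). Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. arXiv:2411.03810.

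Tang, D., Ye, D., Jain, R., Nayyar, A., and Nuzzo, P. (2023). Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107.

Taylor, M. E. and Stone, P. (2009). Transfer learning for reinforcement learning domains: A survey. *Journal of Machine Learning Research*, 10:1633–1685.
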